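# SHORTLIST: Exact Coreset Selection for Semi-Supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Training on a coreset of the unlabeled data reduces the cost of semi-supervised learning. The RETRIEVE framework chooses $k$ of $m$ unlabeled examples to minimize the labeled loss after one gradient step. Its main theorem shows that this problem is NP-hard and gives a constant-factor guarantee through weak submodularity. We show that the same problem can be solved *exactly* when the unlabeled gradients are independent and their scores have bounded density. The cost depends on a parameter $\Lambda$, which is proportional to the learning rate and does not grow with $m$ under the usual normalization. For cross-entropy with a linear classifier, our algorithm always returns an optimal coreset. In expectation it uses $O((1+\Lambda)^2\log 2k)$ labeled gradients and $2e^{O(\sqrt\Lambda)}$ loss evaluations. The power $1/2$ in the exponent is optimal under the randomized Satisfiability Hypothesis. For every smooth nonconvex loss and every fixed $\Lambda$, we find an optimal coreset in polynomial time with high probability. Under the same assumptions, greedy selection can stay a constant away from the optimum.

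## 1 Introduction

Semi-supervised learning (SSL) saves labels at the price of computation, most of which goes to the unlabeled data. Killamsetty, Zhao, Chen and Iyer [1] proposed RETRIEVE, which trains on a coreset of these data chosen to minimize the labeled loss after one gradient step. Their Theorem 1 states that this selection problem is NP-hard and that, for cross-entropy, it reduces to weakly submodular maximization. For a linear classifier with features of norm at most $R$, greedy selection then achieves the ratio $1-e^{-1/(2R^2+1)}$. The ratio is $1-e^{-1/(R^2+1)}$ when the unlabeled loss is the squared loss.

However, these ratios decay with $R$, and they concern a shifted version of the objective. The greedy algorithm also computes the labeled gradient $k$ times. Meanwhile, NP-hardness concerns adversarial inputs, whereas unlabeled examples are sampled and randomly augmented. Our first question is: *Can this randomness be used to find the optimal coreset at about the cost of greedy selection?*

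The proof in [1] also needs the logits to be linear in the parameters, so it covers only the last layer of a network. Our second question is: *Can the optimal coreset be found in polynomial time when the labeled loss is not convex?*

We answer both questions positively with SHORTLIST. Only examples whose scores are close to the $k$-th largest score are hard to decide. We prove that there are few of them, even though the scores depend on all the data.

### 1.1 Our Contributions

- **Exact selection for cross-entropy:** For fixed $\Lambda$, we find the optimal coreset in nearly linear expected time, with $O(\log 2k)$ labeled gradients in place of $k$ (Theorem 1(a)).
- **Exact selection without convexity:** For any smooth labeled loss and any fixed $\Lambda$, we find the optimal coreset in polynomial time with high probability (Theorem 1(b)).
- **Lower bounds:** Under the randomized Satisfiability Hypothesis, $e^{O(\sqrt\Lambda)}$ cannot be improved to $\exp(\Lambda^{1/2-\epsilon})$ (Theorem 2). Our assumptions do not make the greedy algorithm of [1] near-optimal (Proposition 3).

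### 1.2 Related Work

**Coreset selection and weak submodularity:** The analysis in [1] builds on GLISTER [2] and on the submodularity ratio of Das and Kempe [3]. Curvature sharpens such ratios [4, 5]. More recently, Cai et al. [6] proved an approximation ratio for multi-source bilevel selection under weak submodularity. All of these are approximation guarantees. Konrad and Kuschnig [7] compute most influential sets exactly for a class of univariate objectives. We know of no earlier polynomial-time exact algorithm for the problem of [1].

**Random integer programs:** Our input model follows smoothed analysis [8, 9]. Listing solutions of small reduced cost is an established approach to random integer *linear* programs [10, 11, 12]. The closest bound is due to Borst, Dadush, Huiberts and Tiwari [12]. For $m$ isotropic logconcave columns, $d$ constraints and integrality gap $\Gamma$, they obtain branch-and-bound trees of size $m^{O(d)}e^{2\sqrt{2m\Gamma}}$. Our square root has the same combinatorial origin. In our nonlinear problem, the number of model parameters plays the role of $d$, so a factor $m^{O(d)}$ is unaffordable. Lemma 2 avoids it without assuming a separately perturbed cost vector. In the nonconvex case we use no relaxation at all.

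**Tools:** Lemma 1 is an elementary form of discrepancy rounding, and bounds of its type also follow from the Gram–Schmidt walk [13]. Lemma 3 adapts the idea that Frank–Wolfe is fast on strongly convex sets [14]. We also use Maurey's sampling argument, Sudakov's inequality [15], and the standard potential argument for online least squares [16].

## 2 Preliminaries

**Notation:** Let $L:\mathbb R^D\to\mathbb R$ be the labeled loss, $\theta$ the current parameters, $\alpha$ the learning rate and $\lambda$ the coefficient of the unlabeled loss. Let $g_j$ be the masked gradient of the unlabeled loss on example $j\in[m]$, with $\|g_j\|\le G$. The form of the unlabeled loss is arbitrary. Put $\eta=\alpha\lambda$ and $\bar\theta=\theta-\alpha\nabla L(\theta)$. Constants hidden in $O(\cdot)$ are absolute unless stated otherwise.

**Labeled loss:** We use one of two conditions.

- **(S)** $\nabla L$ is $\beta$-Lipschitz.
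- **(C)** $L$ is $C^2$ and $0\preceq\nabla^2L\preceq H$ everywhere, for a fixed matrix $H$ with $\operatorname{tr}H\le\beta$.

Condition (C) implies (S). The mean cross-entropy of a linear classifier with $C$ classes satisfies (C) with $\beta=CR^2/2$. Indeed, $\operatorname{diag}(p)-pp^\top\preceq I/2$ for every probability vector $p$, so we may take $H=\frac12I_C\otimes\frac1n\sum_{i=1}^n x_ix_i^\top$.

**Cost model:** We count evaluations of $L$ and $\nabla L$, and arithmetic operations and comparisons on real numbers.

## 3 SHORTLIST framework

### 3.1 Problem Formulation

For an integer $1\le k\le m$, the selection problem of [1, Equation (5)] is

$$\min_{S\subseteq[m],\ |S|\le k}\ L\Big(\bar\theta-\eta\sum_{j\in S}g_j\Big).\tag{1}$$

RETRIEVE ranks examples by the inner product of $g_j$ with a labeled gradient. We assume that this score does not concentrate.

**Assumption 1.** The loss $L$ and the point $\bar\theta$ are fixed, and $g_1,\dots,g_m$ are independent. For every $j$, every fixed $u\in\operatorname{conv}\{\nabla L(\theta'):\|\theta'-\bar\theta\|\le\eta kG\}$, and every interval $I$ of length at least $\beta\eta G^2/m$,

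$$\Pr[\langle u,g_j\rangle\in I]\le\phi|I|.$$

The $g_j$ may have different distributions and may be discrete. For example, let an adversary choose the gradients, and add independent noise uniform in a ball of radius $\nu$. If the convex hull above is at distance $\gamma>0$ from the origin, the assumption holds with $\phi=\sqrt D/(\nu\gamma)$. Such a $\gamma$ exists if $\|\nabla L(\bar\theta)\|>\beta\eta kG$, and also for cross-entropy on linearly separable labeled data. Examples with mask zero can be deleted first, in which case the assumption is made conditionally on the masks.

Define

$$\Lambda=m\eta\beta G^2\phi,\qquad \Delta=\beta\eta^2G^2.$$

When the unlabeled loss is averaged, as in [1, Appendix C], we have $\lambda=\lambda_0/m$ and hence $\Lambda=\alpha\lambda_0\beta G^2\phi$. Averaging over the coreset instead multiplies this value by $m/k$.

### 3.2 Exact Solution of the One-Step Problem

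**Theorem 1.**

*(a) Suppose (C) holds. Algorithm 1 returns an optimal solution of (1) on every input. Under Assumption 1, it makes in expectation $O((1+\Lambda)^2\log 2k)$ evaluations of $\nabla L$ and at most $2e^{O(\sqrt\Lambda)}$ evaluations of $L$.*

*(b) Suppose (S) and Assumption 1 hold. Algorithm 2 uses $(2m)^{O((1+\Lambda)^3)}$ evaluations and vector operations. It returns an optimal solution of (1) with probability at least $1-1/m$.*

The proof is in Appendices A and B. Since (1) is NP-hard, an efficient exact algorithm needs some restriction on the inputs unless P = NP.

The next theorem shows that the dependence on $\Lambda$ in part (a) is essentially optimal. The *randomized Satisfiability Hypothesis* states that, for every $\epsilon>0$, no bounded-error algorithm decides 3SAT formulas of length $n$ in time $2^{O(n^{1-\epsilon})}$. This is the randomized form of a hypothesis of Stearns and Hunt [17]. We avoid the stronger Exponential Time Hypothesis, whose refutation has been reported (see [18]).

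**Theorem 2.** *There are absolute constants $c,\beta,G,\phi>0$ with the following property. Consider instances of (1) with two-class cross-entropy and i.i.d. unlabeled examples that satisfy (C) and Assumption 1 with these constants. Suppose an algorithm finds, with probability at least $2/3$, a coreset whose loss is within $c\Delta$ of the optimum.*

- *If it runs in polynomial time, then NP = RP.*
- *If it runs in time $\exp(\Lambda^{1/2-\epsilon})$ times a polynomial, for some $\epsilon\in(0,1/2)$, then the randomized Satisfiability Hypothesis is false.*

The proof is in Appendix C.

### 3.3 SHORTLIST Algorithm

We first rescale. Let $V$ be the matrix with columns $v_j=g_j/G$, and put

$$\Phi(y)=L(\bar\theta-\eta Gy)/\Delta,\qquad u(y)=-\nabla\Phi(y),\qquad f(w)=\Phi(Vw).$$

Problem (1) asks for the best integer point of $P=\{w\in[0,1]^m:\|w\|_1\le k\}$.

The *score* of $j$ at $y$ is $s_j(y)=\langle u(y),v_j\rangle$. Rank the examples by decreasing score, breaking ties by index, and define:

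- the *pivot* $p(y)$, which is the $k$-th example;
- the *threshold* $\tau(y)=\max\{0,s_{p(y)}(y)\}$;
- the *reduced scores* $r_j(y)=s_j(y)-\tau(y)$;
- the set $B(y)$ of examples among the first $k$ that have positive score.

For $w\in P$, the argument $w$ stands for $y=Vw$. Thus $s(w)=-\nabla f(w)$. Finally, let

$$\operatorname{gap}(w)=\langle s(w),\mathbf 1_{B(w)}-w\rangle=\max_{w'\in P}\langle s(w),w'-w\rangle.$$

**Algorithm 1 (convex loss).**

1. Set $w=\mathbf 1_{B(0)}$.
2. While $\operatorname{gap}(w)>1$, set $d=\mathbf 1_{B(w)}-w$ and $w\leftarrow w+\min\{1,\operatorname{gap}(w)/\|d\|_1^2\}\,d$.
3. List all $T\subseteq[m]$ with $\sum_{j\in T}|r_j(w)|\le2$.
4. Return the best feasible set among the symmetric differences $B(w)\triangle T$.

For nonconvex losses we search from coarse to fine scales. Let $K=2+\lceil64\Lambda\rceil$. In the ranking at $y$, let $W(y,\rho)$ consist of the last $K\rho$ examples in $B(y)$ and the first $K\rho$ examples outside it (all of them, if there are fewer). Define the zonotope

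$$Z(y,\rho)=\sum_{j\in B(y)\setminus W(y,\rho)}v_j+\sum_{j\in W(y,\rho)}[0,1]\,v_j.$$

Let $\rho_0$ be the least power of two that is at least $c_1K^2\log 2m$, for a large absolute constant $c_1$.

**Algorithm 2 (smooth loss).**

1. Let $\rho$ be the least power of two that is at least $\max\{k,\rho_0\}$, and set $\mathcal Y_\rho=\{0\}$.
2. While $\rho>\rho_0$: for each $y\in\mathcal Y_\rho$, compute a $\rho/4$-net of $Z(y,\rho)$ with $e^{O(K^2)}$ points (Lemma 4). Project all these points onto the ball $\{\|y\|\le k\}$, call the result $\mathcal Y_{\rho/2}$, and halve $\rho$.
3. Return the best feasible set $B(y)\triangle T$ with $y\in\mathcal Y_{\rho_0}$ and $T\subseteq W(y,\rho_0)$.

### 3.4 Additional Implementation Details

**Running time.** Apart from the gradient, an iteration of Algorithm 1 costs $O(mD)$ operations. After sorting the $|r_j|$, depth-first search produces each listed set and its parameter vector in $O(D)$ amortized operations. For cross-entropy on $n$ labeled examples and fixed $\Lambda$, the expected total cost is $O((m+n)D\log 2k+m\log m)$. Algorithm 1 does not need to know $\phi$.

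**Inputs that violate Assumption 1.** Step 2 of Algorithm 1 takes polynomial time on every input (Lemma 3). If the list in Step 3 is too long, one can instead round $w$ by Lemma 1. This gives expected excess loss at most $2\Delta$.

## 4 Comparison with Greedy Selection

In each of $k$ rounds, the greedy algorithm of [1] draws a uniform sample of the remaining examples and adds the sampled example with the highest current score. Assumption 1 does not make this rule near-optimal.

**Proposition 3.** *For every multiple $k$ of $20$, there is a two-class cross-entropy instance with $m=2k$ that satisfies (C) and Assumption 1 with $\Lambda=O(1)$, on which greedy selection has expected excess loss at least $10^{-3}$. This holds for every positive sample size.*

The proof is in Appendix D. On these instances, Algorithm 1 has zero excess loss and makes $O(\log k)$ evaluations in expectation.

## 5 Conclusion and Limitations

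For independent gradients with anti-concentrated scores, the constant-factor guarantee of [1] can be replaced by exact optimality, and the model need not be linear. Our efficiency guarantees rely on Assumption 1, which [1] does not make. The constant $\phi$ can grow with the dimension, and it is large when the labeled gradient nearly vanishes within reach of one step. We have not optimized the constants or the exponent in Theorem 1(b). We report no experiments and make no claim about test accuracy.

# Appendix

## A Proof of Theorem 1(a)

### A.1 Proof Sketch

Lemma 1 bounds the integrality gap, which places every optimal coreset on the list. Lemma 2 is the main step: a fixed set $T$ is unlikely to have small reduced scores. Its proof describes the data-dependent gradient by a short record, from which the scores of $T$ can be predicted one at a time. Lemma 3 turns the scarcity of small reduced scores into fast convergence of the loop.

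### A.2 Notation and Standard Facts

We have $\|v_j\|\le1$. Under (S), the maps $u$, $s_j$ and $\tau$ are 1-Lipschitz in $y$, so $r_j$ is 2-Lipschitz. Under (C), $0\preceq\nabla^2\Phi\preceq\Sigma:=H/\beta$ and $\operatorname{tr}\Sigma\le1$. Write $\|x\|_M^2=x^\top Mx$, and let $\mathbb B$ be the Euclidean unit ball.

Let $\mathcal G=\operatorname{conv}\{u(y):\|y\|\le k\}$, a compact convex set. Assumption 1 becomes

$$\Pr[\langle u,v_j\rangle\in I]\le\Lambda|I|/m\qquad\text{for }u\in\mathcal G,\ |I|\ge1/m.\tag{2}$$

At any point, $r_j\ge0$ on $B$ and $r_j\le0$ off $B$. Also, $\tau>0$ implies $|B|=k$. Hence, for every $w'\in P$,

$$\langle s,\mathbf 1_B-w'\rangle\ge\sum_j|r_j|\,|\mathbf 1_B(j)-w'_j|.\tag{3}$$

We use four further facts.

**(F1) Maurey.** Let $y=\sum_{j\in T}w_jv_j$ with $w_j\in[0,1]$, and let $b\ge1$ be an integer. Some multiset $A$ of at most $b$ elements of $T$ satisfies $\|y-\frac{|T|}b\sum_{j\in A}v_j\|\le|T|/\sqrt b$. To see this, average $b$ independent vectors, each equal to $v_j$ with probability $w_j/|T|$ and to $0$ otherwise.

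**(F2) Sudakov.** An $\epsilon$-separated subset of $X\subset\mathbb R^D$ has at most $e^{O(\omega^2/\epsilon^2)}$ points, where $\omega=\mathbb E\sup_{x\in X}\langle\zeta,x\rangle$ for a standard Gaussian $\zeta$. The ellipsoid $\mathcal E=\Sigma^{1/2}\mathbb B$ has $\omega\le1$. It therefore splits into $e^{O(b)}$ cells of diameter at most $b^{-1/2}$.

**(F3) Counting.** At most $2^b\binom{b+\lfloor Qb\rfloor}{b}\le(2e(Q+1))^b$ vectors in $\mathbb Z^b$ have $\ell_1$ norm at most $Qb$.

**(F4) Locating the threshold.** If $p(y)\notin T$ and $\|u(y)-u'\|\le\rho$, then $\tau(y)$ is within $\rho$ of one of at most $|T|+2$ numbers determined by $u'$ and $(v_j)_{j\notin T}$. These numbers are $0$ and the order statistics of $(\langle u',v_j\rangle)_{j\notin T}$ of ranks $k-|T|,\dots,k$, where defined. Indeed, the pivot has one of these ranks outside $T$, and order statistics are 1-Lipschitz in the maximum norm.

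### A.3 Main Lemmas

All three lemmas assume (C).

**Lemma 1.** *Every $w\in P$ can be rounded in polynomial time to a random integer point $z\in P$ with $\mathbb Ef(z)\le f(w)+1$.*

**Lemma 2.** *Suppose Assumption 1 holds. Fix $T\subseteq[m]$ with $|T|=t\ge1$, and fix $\Gamma\ge1$. The probability that some $w\in P$ satisfies*

$$\operatorname{gap}(w)\le1,\qquad p(w)\notin T,\qquad\sum_{j\in T}|r_j(w)|\le\Gamma\tag{4}$$

*is at most $\big(c_0\Gamma\Lambda/(mt)\big)^t$, where $c_0$ is an absolute constant.*

**Lemma 3.** *Let $w^*$ minimize $f$ on $P$. Let $\kappa\in[1,m]$ be the least number such that $\#\{j:|r_j(w^*)|\le\delta\}\le\kappa\delta$ for all $\delta\ge1$. The loop of Algorithm 1 ends after $O(\kappa^2\log 2k)$ iterations.*

### A.4 Proof

**Proof of Lemma 1.** Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\Sigma$, padded with zeros. Suppose the current point has $q\ge2$ fractional coordinates. Consider the vectors $d$ supported on these coordinates such that $\sum_jd_j=0$ and $Vd$ is orthogonal to the top $\min\{D,\lfloor q/2\rfloor-1\}$ eigenvectors.

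These vectors form a space of dimension at least $q/2$, on which the form $\|Vd\|^2$ has trace at most $q$. So the space contains a unit vector $d$ with $\|Vd\|^2\le2$, and then

$$\|Vd\|_\Sigma^2\le a_q:=2\mu_{\lfloor q/2\rfloor}.$$

Move along $d$ or $-d$ until another coordinate becomes integral, choosing the direction so that the move has mean zero. Repeat while at least two coordinates are fractional.

Let $X_q$ be the expected squared length of the move made with exactly $q$ fractional coordinates, counting zero if there is no such move. Once at most $Q$ coordinates are fractional, the remaining variance of this martingale is at most $Q/4$. Thus $\sum_{q\le Q}X_q\le Q/4$. Since $a_q$ is nonincreasing, summation by parts gives

$$\sum_{q\ge2}a_qX_q\le\tfrac14\Big(a_2+\sum_{q\ge2}a_q\Big)\le\tfrac32.$$

If one fractional coordinate remains, round it without bias. This adds at most $1/4$ to the variance, and the result $z$ is feasible because $k$ is an integer. We have $\mathbb Ez=w$, and orthogonality of the increments gives $\mathbb E\|V(z-w)\|_\Sigma^2\le7/4$. The Hessian bound yields $\mathbb Ef(z)\le f(w)+7/8$. ∎

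**Proof of Lemma 2.** Condition on $(v_j)_{j\notin T}$ throughout.

*Step 1: stability.* For $0\le a\le k$, let $P_a$ be the set of $z\in[0,1]^m$ that vanish on $T$ and satisfy $\|z\|_1\le k-a$. Call $(y,a,u)$ *admissible* if $\|y\|\le a$ and some $z\in P_a$ satisfies

$$u=u(y+Vz),\qquad\langle u,V(\tilde z-z)\rangle\le1\quad\text{for all }\tilde z\in P_a.$$

This definition does not involve $(v_j)_{j\in T}$, and it implies $u\in\mathcal G$. We claim that any two admissible triples satisfy

$$u-u'\in\big(\|y-y'\|_\Sigma+|a-a'|+\sqrt2\big)\,\mathcal E.\tag{5}$$

Assume $a\ge a'$, and let $z,z'$ be the associated points. Since $\|z\|_1\le k-a$, we can choose $0\le d\le(z'-z)_+$ with $\|d\|_1=(\|z'\|_1-k+a)_+\le a-a'$. Then $z'-d\in P_a$ and $z+d\in P_{a'}$. Adding the two corresponding inequalities gives

$$\langle u-u',V(z'-z-d)\rangle\le2.$$

Put $h=y'+Vz'-y-Vz$. Then $u-u'=Mh$ for an averaged Hessian $0\preceq M\preceq\Sigma\preceq I$. Consequently,

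$$\|h\|_M^2\le2+h^\top M(y'-y+Vd)\le2+\|h\|_M\big(\|y-y'\|_\Sigma+a-a'\big).$$

So $\|h\|_M$ is at most the coefficient in (5). Moreover, $Mh\in\|h\|_MM^{1/2}\mathbb B$, and $M^{1/2}\mathbb B\subseteq\mathcal E$ by comparison of support functions. This proves (5).

*Step 2: nets.* Fix $\hat y\in D^{-1/2}\mathbb Z^D$, an integer $\hat a$, and an integer $1\le b\le t$. Consider the admissible triples with $\|y-\hat y\|\le2t/\sqrt b$ and $\lfloor a\rfloor=\hat a$.

Apply (F2) to $\Sigma^{1/2}(y-\hat y)\in(2t/\sqrt b)\mathcal E$. The triples split into $e^{O(b)}$ classes, within each of which $\|y-y'\|_\Sigma\le2t/b$. By (5), the vectors $u$ of one class lie in a translate of $(5t/b)\mathcal E$. Apply (F2) again and keep one $u$ from each nonempty cell.

We obtain an ordered set $\mathcal N(\hat y,\hat a,b)\subseteq\mathcal G$ of size $e^{O(b)}$ that approximates all these $u$ within $5t/b^{3/2}$. These countably many nets are fixed before $(v_j)_{j\in T}$ is revealed.

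*Step 3: an ordering of $T$.* Suppose $w$ satisfies (4). Put $y=\sum_{j\in T}w_jv_j$, $a=\sum_{j\in T}w_j$ and $u=u(Vw)$. This triple is admissible because $\operatorname{gap}(w)\le1$.

Let $b$ range over the powers of two $1,2,4,\dots$ that are at most $t$. Let $A_b$ be the multiset given by (F1) for $y$. Partition $T$ into successive blocks $T_b$ as follows. Each block except the last has exactly $b$ elements and includes all elements of $A_b$ not yet placed. The last block consists of the remaining elements, of which there are at most $b$.

Set $\hat y_1=0$. For $b\ge2$, obtain $\hat y_b$ by rounding $\frac{2t}b\sum_{j\in A_{b/2}}v_j$ to a nearest point of $D^{-1/2}\mathbb Z^D$, with a fixed tie rule. This uses only vectors from earlier blocks. Rounding moves a point by at most $1/2$, so $\|y-\hat y_b\|\le2t/\sqrt b$ for every $b$. Hence some $\hat u_b\in\mathcal N(\hat y_b,\lfloor a\rfloor,b)$ satisfies

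$$\|\hat u_b-u\|\le5t/b^{3/2}.$$

*Step 4: predicting the scores.* Let $\tilde s_j=\lfloor ts_j(w)\rfloor/t$. In block $T_b$, start from $\hat u=\hat u_b$ and process the elements in index order by

$$e_j=\tilde s_j-\langle\hat u,v_j\rangle,\qquad\hat u\leftarrow\Pi_{\mathcal G}(\hat u+e_jv_j),$$

where $\Pi_{\mathcal G}$ is the Euclidean projection. We have $u\in\mathcal G$ and $|\tilde s_j-\langle u,v_j\rangle|\le1/t$. So each update changes $\|\hat u-u\|^2$ by at most

$$-e_j^2+2|e_j|/t\le-e_j^2/2+2/t^2.$$

Summing gives $\sum_{j\in T_b}e_j^2\le50t^2/b^3+4b/t^2\le54t^2/b^3$. By Cauchy–Schwarz,

$$\sum_{j\in T_b}\big|\lfloor te_j\rfloor\big|\le8t^2/b+b\le9(t/b)^2\,b.\tag{6}$$

*Step 5: counting records.* The *record* of $w$ consists of the four items below. To count them we use $\sum_bb\le2t$ and $\sum_bb\log(t/b)=O(t)$.

1. The blocks, and the multisets $A_b$ for all blocks but the last. The blocks up to $T_b$ contain fewer than $2b$ elements. Choosing from the last block backwards, there are at most $\prod_b4^b8^b=e^{O(t)}$ possibilities.
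2. The integer $\lfloor a\rfloor\le t$, and the position of each $\hat u_b$ in its net. There are $e^{O(t)}$ possibilities.
3. The integers $\lfloor te_j\rfloor$. By (6) and (F3), there are at most $\prod_b(20e(t/b)^2)^b=e^{O(t)}$ possibilities.
4. The rounded scores $\tilde s_j$, $j\in T$.

To count the fourth item, fix in advance an admissible triple $(0,0,u_\circ)$, obtained by minimizing $f$ on $P_0$. By (5), $\|u-u_\circ\|\le4t$. By (F4), the integer $\lfloor t\tau(w)\rfloor$ then lies in a fixed set of size $O(t^3)$. By (4), the integers $t\tilde s_j-\lfloor t\tau(w)\rfloor$ have $\ell_1$ norm at most $(\Gamma+1)t$. So (F3) leaves $(O(\Gamma))^t$ possibilities.

All records therefore lie in a set of size at most $(c_0\Gamma)^t$ that does not depend on $(v_j)_{j\in T}$.

*Step 6: the probability of one record.* Given a record, the computations of $\hat y_b$, $\hat u_b$ and $e_j$ can be run on any realization, without knowing $w$. Say that the realization *matches* the record if the recorded net positions exist and the computed values $\lfloor te_j\rfloor$ equal the recorded ones. We have shown that (4) implies a match with some record.

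Fix a record and reveal the vectors of $T$ in its order. Just before $v_j$ is revealed, the current $\hat u\in\mathcal G$ is already determined. A match forces $\langle\hat u,v_j\rangle$ into a prescribed interval of length $1/t\ge1/m$. By independence and (2), this has conditional probability at most $\Lambda/(mt)$. Multiplying over $j\in T$ and summing over records proves the lemma. ∎

**Proof of Lemma 3.** Let $w$ be an iterate with $g:=\operatorname{gap}(w)>1$, and let $h=f(w)-f(w^*)$. Convexity gives $h\le g$. Stars denote quantities at $w^*$, where the gap is zero.

For an averaged Hessian $0\preceq M\preceq I$, we have $s-s^*=V^\top MV(w^*-w)$. Hence

$$\|V(w^*-w)\|_M^2=\langle s-s^*,w^*-w\rangle\le g.$$

It follows that $|s_j-s_j^*|\le\sqrt g$ and $|r_j-r_j^*|\le2\sqrt g$. For $j\in B\triangle B^*$ we have $r_jr_j^*\le0$, so $|r_j^*|\le2\sqrt g$. Thus $|B\triangle B^*|\le2\kappa\sqrt g$.

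Next, convexity and (3) give

$$g\ge h\ge\langle s^*,w^*-w\rangle=\langle s^*,\mathbf 1_{B^*}-w\rangle\ge\sum_j|r_j^*|\,|\mathbf 1_{B^*}(j)-w_j|.$$

Splitting the indices at $|r_j^*|=\sqrt g$ yields $\|\mathbf 1_{B^*}-w\|_1\le(\kappa+1)\sqrt g$. So the direction $d=\mathbf 1_B-w$ satisfies $\|d\|_1\le4\kappa\sqrt g$.

Since $f(w+xd)\le f(w)-xg+x^2\|d\|_1^2/2$, the iteration lowers $f$ by at least

$$\tfrac12\min\{g,\ g^2/\|d\|_1^2\}\ge\frac{\max\{h,1\}}{32\kappa^2}.$$

The initial point minimizes the linearization of $f$ at $0$ over $P$, so initially $h\le k^2/2$. The bound on the number of iterations follows. ∎

**Proof of Theorem 1(a).**

*Correctness.* Let $w$ be the final iterate and $S^*$ any optimal set. By (3), convexity and Lemma 1,

$$\sum_{j\in S^*\triangle B}|r_j|\le\langle s,\mathbf 1_B-\mathbf 1_{S^*}\rangle\le\operatorname{gap}(w)+f(\mathbf 1_{S^*})-f(w)\le2.$$

So the algorithm examines $S^*$.

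*Loss evaluations.* Deleting the pivot from a listed set gives another listed set. By Lemma 2 with $\Gamma=2$, the expected length of the list is at most

$$2+2\sum_{t\ge1}\binom mt\Big(\frac{2c_0\Lambda}{mt}\Big)^t\le2\sum_{t\ge0}\frac{(2c_0\Lambda)^t}{(t!)^2}\le2e^{2\sqrt{2c_0\Lambda}}.$$

*Gradient evaluations.* Let $q\ge\max\{1,2ec_0\Lambda\}$ be an integer. If $\kappa>2q$, then for some power of two $\delta\ge1$, more than $q\delta$ examples satisfy $|r_j(w^*)|\le\delta$. So $w^*$ satisfies (4) for some $T$ of size $t=q\delta$, with $\Gamma=t\delta$. By Lemma 2, this has probability at most

$$\binom mt(c_0\delta\Lambda/m)^t\le(ec_0\Lambda/q)^t\le2^{-q\delta}.$$

Summing over $\delta$ gives $\Pr[\kappa>2q]\le2^{1-q}$. Hence $\mathbb E\kappa^2=O((1+\Lambda)^2)$, and Lemma 3 completes the proof. ∎

## B Proof of Theorem 1(b)

### B.1 Proof Sketch

The search follows an optimal solution as long as few scores are near its threshold. It still does so after a small set $T$ of examples is deleted. At the largest scale where many scores are near the threshold, we can therefore locate the optimum without looking at some of those examples. Independence then makes this situation unlikely.

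### B.2 Notation

Only (S) is assumed here. Let $S^*$ be the lexicographically first optimal set, and let $y^*=V\mathbf 1_{S^*}$. Call a scale $\rho$ of Algorithm 2 *good* if

$$\#\{j:|r_j(y^*)|\le6\rho\}\le(K-1)\rho.$$

A superscript $T$ marks the objects that Algorithm 2 builds when the examples in $T$ are deleted, with the same $k$, $K$ and scales. These objects do not depend on $(v_j)_{j\in T}$.

### B.3 Main Lemmas

**Lemma 4.** *A $\rho/4$-net of $Z(y,\rho)$ with $e^{O(K^2)}$ points can be computed with $(2m)^{O(K^2)}$ vector operations.*

**Lemma 5.** *If $\rho$ is good, $\|y-y^*\|\le\rho$ and $|T|\le\rho/4$, then $(S^*\setminus T)\triangle B^T(y)\subseteq W^T(y,\rho)$.*

### B.4 Proof

**Proof of Lemma 4.** We have $|W|\le2K\rho$. Enumerate all multisets in (F1) with $b=(64K)^2$, and add the fixed part of $Z$ to each resulting point. This gives at most $(m+1)^b$ points that approximate all of $Z$ within $\rho/32$.

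Replace each such point by a point of $Z$ whose distance from it exceeds the least possible by at most $\rho/32$. Since $Z$ has diameter at most $2K\rho$, it suffices to run $O(K^2)$ Frank–Wolfe steps on the squared distance. The new points form a $3\rho/32$-net of $Z$.

A maximal $\rho/8$-separated subset of them is a $\rho/4$-net. The Gaussian width of $Z$ is at most $2K\rho$, so (F2) bounds the size of this subset by $e^{O(K^2)}$. ∎

**Proof of Lemma 5.** We first show that

$$r_j(y^*)\ge-2\ \text{ for }j\in S^*,\qquad r_j(y^*)\le2\ \text{ for }j\notin S^*.\tag{7}$$

Take all scores at $y^*$. By smoothness, adding, removing or swapping an example changes $f$ by at most its linear term plus $2$.

- Suppose $j\in S^*$ and $s_j<\tau-2$. If $\tau=0$, removing $j$ lowers $f$. Otherwise $|B|=k$ and $j\notin B$, so $B\setminus S^*$ is nonempty. Swapping $j$ for one of its elements lowers $f$.
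- Suppose $j\notin S^*$ and $s_j>\tau+2$. If $|S^*|<k$, adding $j$ lowers $f$. Otherwise $S^*\setminus B$ is nonempty, because $j\in B$. Swapping one of its elements for $j$ lowers $f$.

Both cases contradict optimality, which proves (7). Since $r_j$ is 2-Lipschitz,

$$S^*\triangle B(y)\subseteq U:=\{j:|r_j(y)|\le2\rho+2\}\subseteq\{j:|r_j(y^*)|\le6\rho\}.$$

Thus $|U|+|T|\le K\rho$.

In the ranking at $y$, the set $U\cap B(y)$ is a final segment of $B(y)$, and $U\setminus B(y)$ is an initial segment of its complement. Moreover, $B^T(y)$ consists of $B(y)\setminus T$ followed by at most $|T|$ further examples. Therefore $B^T(y)\setminus S^*$ lies among the last $|U|+|T|$ elements of $B^T(y)$. Likewise, $(S^*\setminus T)\setminus B^T(y)$ lies among the first $|U|$ undeleted examples after $B^T(y)$. ∎

**Proof of Theorem 1(b).** There are at most $\log_2 2m$ halvings. By Lemma 4, every list $\mathcal Y^T_\rho$ has at most $Y=(2m)^{O(K^2)}$ points, with a constant independent of $c_1$. The last step examines at most $Y2^{2K\rho_0}=(2m)^{O(K^3)}$ sets. This gives the running time.

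Under the hypotheses of Lemma 5, $Z^T(y,\rho)$ contains $V\mathbf 1_{S^*\setminus T}$, which is within $\rho/4$ of $y^*$. So its net has a point within $\rho/2$ of $y^*$. Projection onto the ball does not increase this distance. By induction:

> $(\ast)$ If all scales larger than $\rho$ are good and $|T|\le\rho/2$, then $\mathcal Y_\rho^T$ has a point within $\rho$ of $y^*$.

If every scale is good, then $(\ast)$ and Lemma 5, with $T=\emptyset$ and $\rho=\rho_0$, show that the algorithm examines $S^*$.

It remains to bound the probability that a given $\rho$ is the largest scale that is not good. Put $t=\rho/2$. For $|T|=t$, let $E_T$ be the following event: for some $y\in\mathcal Y_\rho^T$, all the scores $s_j(y)$, $j\in T$, lie within $8\rho$ of a single one of the at most $t+2$ numbers that (F4) assigns to $u(y)$. Conditioning on $(v_j)_{j\notin T}$ and using (2), we get

$$\Pr[E_T]\le Y(t+2)(16\rho\Lambda/m)^t.$$

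Suppose $\rho$ is the largest scale that is not good. Then at least $(K-1)\rho$ examples other than $p(y^*)$ satisfy $|r_j(y^*)|\le6\rho$. By $(\ast)$ and (F4), the event $E_T$ occurs for every $t$-subset $T$ of them. There are at least $((K-2)\rho)^t/t!$ such subsets.

The expected number of events $E_T$ that occur is at most $Y(t+2)(16\rho\Lambda)^t/t!$. By Markov's inequality, the probability in question is at most

$$Y(t+2)\Big(\frac{16\Lambda}{K-2}\Big)^t\le Y(\rho/2+2)\,2^{-\rho}.$$

For $c_1$ large enough, the sum over $\rho\ge\rho_0$ is at most $1/m$. ∎

## C Proof of Theorem 2

**A gap system.** We use Dinur's nearly linear PCP theorem [19], followed by degree reduction [20]. Together they give constants $\epsilon_0>0$ and $b$, and a polynomial-time map from formulas of length $n$ to 3-CNF formulas, with these properties:

- The variables and clauses number $M\le n\operatorname{polylog}n$ in total, and each variable occurs in at most $b$ clauses.
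- A satisfiable formula is mapped to a satisfiable one.
- For an unsatisfiable input, every assignment falsifies at least $\epsilon_0M$ clauses.

Introduce one unknown per literal and two per clause, for a total of $N=2M$. For each variable $x$, write the equation $z_x+z_{\bar x}=1$. For each clause, require that the sum of its literal unknowns minus its two own unknowns equal $1$. This is a system $Az=\mathbf 1$ with $A\in\{0,\pm1\}^{M\times N}$ and at most $b+1$ nonzero entries per column.

A satisfying assignment gives a solution in $\{0,1\}^N$. Conversely, any $z\in\mathbb Z_{\ge0}^N$ assigns a truth value to each variable whose equation holds. Extend this assignment arbitrarily. A falsified clause either has a violated equation or contains a variable with a violated equation. So in the unsatisfiable case, with $\epsilon_1=\epsilon_0/b$,

$$\|Az-\mathbf 1\|^2\ge\epsilon_1M\qquad\text{for all }z\in\mathbb Z_{\ge0}^N.\tag{8}$$

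**The instance.** We may assume that $N$ is large. Put

$$k=N,\qquad m=N^5,\qquad a=\lceil100/\epsilon_1\rceil,\qquad\sigma=aN^2/m.$$

Let $\ell(x)=\log(1+e^{-x})$, and let $e_0,\dots,e_M$ be the standard basis. The labeled examples are $(e_i,+1)$ and $(e_i-2e_0,-1)$ for $i\in[M]$, so

$$L(\theta)=\frac1{2M}\sum_{i=1}^M\big[\ell(\theta_i)+\ell(2\theta_0-\theta_i)\big].$$

Take current parameters $0$, $\alpha=2\sigma$ and $\lambda=1$. Then $\eta=2\sigma$ and $\bar\theta=\sigma e_0$.

Each unlabeled example is $x_j=(-\xi_j,A_{\cdot,i_j})$. Its *type* $i_j$ is uniform in $[N]$, and $\xi_j$ is independently uniform in $\{0,m^{-2},\dots,1-m^{-2}\}$. Cross-entropy with pseudo-label $+1$ gives $g_j=-x_j/2$.

**The assumptions hold.** Since $\ell''\le1/4$, condition (C) holds with $\beta=1$. We may take $G=b+2$. The ball in Assumption 1 lies within $o(1)$ of the origin. So every $u$ in the convex hull of its gradients has $u_0\le-1/4$.

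Given the type, $\langle u,g_j\rangle$ is affine in $\xi_j$, with slope at least $1/8$ in absolute value. An interval $I$ of the permitted length therefore has probability at most $8|I|+m^{-2}\le9|I|$. Thus we may take $\phi=9$, and $\Lambda=18aG^2N^2$.

**The objective.** For a feasible set $S$, let $z$ count its examples by type, and let $X=\sum_{j\in S}\xi_j$. The updated parameters are $\theta_0=\sigma(1-X)$ and $\theta_i=\sigma(Az)_i$. Define

$$Q(S)=8\sigma^{-2}\big(L(\theta)-\log2+\sigma/2\big)-1.$$

From $\ell(x)=\log2-x/2+x^2/8+O(x^4)$ we obtain, uniformly in $S$,

$$\begin{aligned}Q(S)&=\frac{4X}\sigma+(1-X)^2-1+\frac{\|Az-(1-X)\mathbf 1\|^2}M+O(\sigma^2k^4)\\&=(4+o(1))\frac X\sigma+\frac{\|Az-\mathbf 1\|^2}M+o(1).\end{aligned}$$

The second line holds because the other terms involving $X$ total $O(kX)$, and $\sigma k^2=o(1)$.

**The reduction.** Let $\xi^{(i)}$ be the least $\xi_j$ among the examples of type $i$, or $1$ if there are none. For $0\le x<1$ we have $\Pr[\xi^{(i)}>x]\le e^{-xm/N}$, so $\mathbb E\xi^{(i)}\le N/m$. With probability at least $0.9$,

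$$\sum_i\xi^{(i)}\le10N^2/m=10\sigma/a<1,$$

and then every type occurs.

Suppose the formula is satisfiable and this event holds. For each type used by a 0/1 solution, select the example with the least $\xi_j$. The resulting set is feasible and has $Q\le40/a+o(1)\le\epsilon_1/2$.

Take $c=\epsilon_1/(128G^2)$. Since $\Delta=4\sigma^2G^2$, every set within $c\Delta$ of the optimum has $Q\le3\epsilon_1/4$. Such a set satisfies $\|Az-\mathbf 1\|^2<\epsilon_1M$.

Run the assumed algorithm, and accept if its output satisfies this last inequality. By (8), unsatisfiable formulas are never accepted. Satisfiable formulas are accepted with probability at least $2/3-0.1>1/2$. The instance is rational and has polynomial size, and $\exp(\Lambda^{1/2-\epsilon})=\exp(O(N^{1-2\epsilon}))\le2^{O(n^{1-\epsilon})}$. Both claims follow. ∎

## D Proof of Proposition 3

Take

$$L(\theta)=\tfrac13\big[\ell(\theta_1)+\ell(\theta_2)+\ell(-\theta_2)\big],\qquad\bar\theta=(0,-1),\qquad\eta=1/k.$$

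Let the $\xi_j$ be independent and uniform on $[0,0.01]$. There are $k$ examples of type A, with $-g_j=(\xi_j,10)$, and $k$ of type B, with $-g_j=(1+\xi_j,1)$.

We may take $\beta=1$ and $G=11$. On the ball of radius $11$ around $\bar\theta$, the derivative $\partial_1L$ is at most a negative constant. So $\phi$ and $\Lambda$ are bounded independently of $k$.

If $-g_j=(x_1,x_2)$, then

$$3\langle\nabla L(\theta),g_j\rangle=\frac{x_1}{1+e^{\theta_1}}-x_2\tanh(\theta_2/2).$$

During the first $k/20$ rounds, $\theta_1\ge0$ and $\theta_2\le-1/2$. Since $9\tanh(1/4)>0.505$, every example of type A then outscores every example of type B. In each of these rounds, the sample contains an example of type A with probability at least $0.475$. The final parameters therefore satisfy

$$\mathbb E\theta_1\le1.01-0.475/20=0.98625.$$

Selecting all the examples of type B gives $\theta_1\ge1$ and $\theta_2=0$, and $\theta_2=0$ minimizes $\ell(\theta_2)+\ell(-\theta_2)$. By convexity of $\ell$, the expected excess loss of greedy selection is at least $\frac13|\ell'(1)|\cdot0.01375>10^{-3}$. ∎
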